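# The Elastic Net Error under Random Fourier Sampling of a Deterministic Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic vector $x_0\in\mathbb R^n$ is observed, in Gaussian noise, through a random fraction $\delta\in(0,1)$ of its Fourier, cosine or Walsh–Hadamard coefficients. It is estimated by the elastic net with fixed parameters $\lambda,\rho>0$. We compute the asymptotic error.

For matrices with i.i.d. entries, the error is known to depend on $x_0$ only through its empirical distribution. Here it depends on a finer invariant: the joint law of an entry of $x_0$ and of its position in a compact abelian group. Every sequence of signals whose empirical distributions converge in the Wasserstein distance $\mathcal W_2$ has such an invariant along subsequences. The limiting error is then given by an explicit convex variational problem.

For signals with no linear Fourier structure, the problem reduces to three scalar equations. If moreover the limiting distribution is symmetric and there is no noise, the Donoho–Tanner curve is the threshold for making the limiting error arbitrarily small.

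## 1 Background and Main Result

Let $y=Ax_0+w$, with $A\in\mathbb R^{m\times n}$. The elastic net estimate [ZH05] is

$$\hat x=\arg\min_{x\in\mathbb R^n}\Big[\frac12\|Ax-y\|_2^2+\sum_jR(x_j)\Big],\qquad R(t)=\lambda|t|+\frac\rho2t^2. \tag{1}$$

Montanari and Nguyen [MN17] found the limiting error of $\hat x$ when $m/n\to\delta$ and $A$ has i.i.d. entries. Their signal is deterministic, and only its empirical distribution enters the answer. They also simulated random rows of the cosine transform. The error then departs from their formula, although the noiseless phase transition had been observed to agree with the Gaussian one [DT09].

A fixed signal observed at random frequencies is the original model of compressed sensing [CRT06]. The exact analyses of such matrices that we know of randomize the signal, or the signs and order of the columns. Some assumption of this kind is needed for a formula in terms of the empirical distribution, because rearranging $x_0$ can change the error. This leaves two questions. Which features of the arrangement matter, and what is the error when they are present?

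We answer both for $\rho>0$. The only features that matter are the correlations of the vectors $g(x_0)$ with characters, where $g$ is applied entrywise. Correlations with quadratic or higher-order phases play no role.

### 1.1 Mathematical conventions

Vectors are functions on a finite abelian group $G$ of order $n$, with characters $\chi_\omega$, $\omega\in\widehat G$. We write

$$\operatorname{av}x=\frac1n\sum_jx_j,\qquad \|x\|_n^2=\operatorname{av}|x|^2,\qquad \mathcal Fx(\omega)=\operatorname{av}(x\bar\chi_\omega),\qquad \|x\|_{\mathsf u}=\max_\omega|\mathcal Fx(\omega)|.$$

For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Soft thresholding is $\eta(t;a)=\operatorname{sign}(t)(|t|-a)_+$.

A function $\psi:\mathbb R^2\to\mathbb R$ is pseudo-Lipschitz if $|\psi(u)-\psi(v)|\le C(1+|u|+|v|)|u-v|$. We put $\psi_{\rm av}(x,x')=\operatorname{av}\psi(x,x')$.

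### 1.2 Main result

Fix $\delta\in(0,1)$, $\lambda,\rho>0$ and $\sigma\ge0$. The setting is as follows.

- The group is $G=\mathbb Z_q^\ell$ with $\ell$ fixed and $q\to\infty$ (Fourier), or $G=\mathbb Z_2^\ell$ with $\ell\to\infty$ (Walsh–Hadamard).
- The mask $(d_\omega)_{\omega\in\widehat G}$ satisfies $d_\omega=d_{-\omega}$ and is i.i.d. Bernoulli$(\delta)$ across the sets $\{\omega,-\omega\}$. The real matrix $A$ has orthonormal rows, and $P_n=A^TA$ is the projection onto the characters with $d_\omega=1$.
- The noise is $w\sim\mathcal N(0,\sigma^2I_m)$, given $A$.
- The signals $x_0=x_0(n)$ are deterministic, and their empirical distributions converge in $\mathcal W_2$.

We also allow independently sampled rows of the orthonormal cosine transform (DCT-II). In that case, conditions on $x_0$ refer to its even extension to $\mathbb Z_{2n}$. Section 2.1 treats this case, as well as sampling a fixed number of frequencies.

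**The profile of a signal.** Let $\Gamma$ be a countable abelian group and $K$ its compact dual, with characters $\chi_\gamma$, $\gamma\in\Gamma$. Let $(\Theta,X_0)$ be a random element of $K\times\mathbb R$, with $\Theta$ Haar distributed. Suppose that each $\gamma\in\Gamma$ is assigned frequencies $\gamma(n)\in\widehat G$ such that, for any fixed $\gamma,\gamma'$ and all large $n$,

$$(\gamma+\gamma')(n)=\gamma(n)+\gamma'(n),\qquad \gamma(n)\ne0\ \text{ if }\gamma\ne0.$$

We say that $x_0$ has *profile* $(\Theta,X_0)$ if, for every bounded Lipschitz $g$,

$$\mathcal F[g(x_0)](\gamma(n))\to\mathbb E[g(X_0)\bar\chi_\gamma(\Theta)]\quad\text{for all }\gamma\in\Gamma, \tag{2}$$

$$\inf_{T\subset\Gamma\text{ finite}}\ \limsup_{n\to\infty}\ \max_{\omega\notin\{\gamma(n):\gamma\in T\}}\big|\mathcal F[g(x_0)](\omega)\big|=0. \tag{3}$$

Thus $\Gamma$ collects the frequencies with which the signal correlates. Every subsequence has a further subsequence with a profile (Lemma 5). We call $x_0$ *uniform* if it has a profile with $\Gamma=\{0\}$.

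The variables $d_{\gamma(n)}$ converge jointly in law to a mask $d=(d_\gamma)_{\gamma\in\Gamma}$, which is even and otherwise i.i.d. Bernoulli$(\delta)$. We couple the masks so that $d_{\gamma(n)}\to d_\gamma$ almost surely. For instance, copy $d$ on a slowly growing finite subset of $\Gamma$ and draw the other values independently. Let $P_d$ be the projection on $L^2(K)$ given by $P_d\chi_\gamma=d_\gamma\chi_\gamma$.

**The limit problem.** Let $d'=(d'_\gamma)_{\gamma\in\Gamma}$ be i.i.d. Bernoulli$(\delta)$, with no symmetry, and independent of $\Theta$. Let $\mathcal B$ be the complex space $L^2(\Theta,d')$, and let $\Pi$ be the projection on $\mathcal B$ that applies $P_{d'}$ in the variable $\Theta$. For real $s,\alpha\in L^2(K)$, define

$$\mathcal D(s,\alpha)=\inf\Big\{\|\Pi M\|^2:\ M\in\mathcal B,\ \ \mathbb E[M\mid\Theta]\ge s,\ \ \operatorname{Var}(M\mid\Theta)^{1/2}\le\alpha\Big\}. \tag{4}$$

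The conditional mean is required to be real, and $\inf\emptyset=\infty$.

Let $W,Z$ be independent standard Gaussians, independent of $(\Theta,X_0)$, and put $B=X_0+\sigma W$. For real $X\in L^2(\Theta,X_0,W,Z)$, write

$$X-B=h(\Theta)+\alpha(\Theta)Z+N,\qquad \mathbb E[N\mid\Theta]=\mathbb E[NZ\mid\Theta]=0,\qquad s=\mathbb E[N^2\mid\Theta]^{1/2}.$$

With $d$ held fixed, define

$$\mathcal J_d(X)=\mathbb E R(X)+\frac12\|P_dh\|^2+\frac12\mathcal D(s,\alpha). \tag{5}$$

Here $h$ and $\alpha$ are affine in $X$, and $s$ is pointwise convex in $X$. The constraints in (4) are therefore jointly convex in $(X,M)$, and $\mathcal J_d$ is strongly convex.

**Theorem 1.** *In the above setting, let $x_0$ have profile $(\Theta,X_0)$. For almost every $d$, the functional $\mathcal J_d$ has a unique minimizer $\hat X_d$. For every pseudo-Lipschitz $\psi$,*

$$\psi_{\rm av}(\hat x,x_0)\to\psi^*(d):=\mathbb E\,\psi(\hat X_d,X_0)$$

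*in probability, where the expectation is at fixed $d$. The minimum in (1), divided by $n$, converges in probability to $\min\mathcal J_d$.*

The limit can be random, since a single frequency can carry a positive fraction of the energy. It is deterministic if the law of $X_0$ given $\Theta$ is symmetric. Indeed, uniqueness then makes $\hat X_d$ odd in $(X_0,W,Z)$, and for odd $X$ we have $h=0$, so that (5) does not involve $d$.

The first consequence is a universality statement with respect to the signal.

**Corollary 2.** *Let $x_0,x_0'$ be two sequences as in the setting. Suppose that $\|g(x_0)-g(x_0')\|_{\mathsf u}\to0$ for every bounded Lipschitz $g$. If both are measured with the same matrix, then $\psi_{\rm av}(\hat x,x_0)-\psi_{\rm av}(\hat x',x_0')\to0$ in probability, for every pseudo-Lipschitz $\psi$.*

For uniform signals the formula becomes scalar. Below, $d_0$ indicates whether the zero frequency is sampled.

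**Corollary 3.** *Let $x_0$ be uniform and $\operatorname{Var}B>0$. Then*

$$\hat X_d=\frac{\eta(B+\mu+\tau Z;\beta\lambda)}{1+\beta\rho}, \tag{6}$$

*where $(\beta,\tau,\mu)\in(0,\infty)^2\times\mathbb R$ is the unique solution of*

$$\begin{aligned}
\beta(\delta-p)&=1-p,\\
(1-\delta)\operatorname{Var}(\hat X_d-B)&=\tau^2(\delta-2p\delta+p^2),\\
\mu&=(1-\beta d_0)\,\mathbb E(\hat X_d-B),
\end{aligned} \tag{7}$$

*with $p=\mathbb P(|B+\mu+\tau Z|>\beta\lambda)/(1+\beta\rho)$.*

These equations differ from those for i.i.d. matrices, but they have the same threshold. Recall the Donoho–Tanner curve

$$\delta_{\rm DT}(\epsilon)=\min_{\kappa\ge0}\big[\epsilon(1+\kappa^2)+(1-\epsilon)\mathbb E\,\eta(Z;\kappa)^2\big].$$

**Corollary 4.** *Let $x_0$ be uniform, $X_0$ symmetric, $\sigma=0$, and $\epsilon=\mathbb P(X_0\ne0)\in(0,1)$. The infimum over $\lambda,\rho>0$ of the limit of $\|\hat x-x_0\|_n^2$ is zero if $\delta>\delta_{\rm DT}(\epsilon)$, and positive if $\delta<\delta_{\rm DT}(\epsilon)$.*

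The proof of Theorem 1 starts from a moment expansion. Averaging over the mask leaves averages of the signal over additive patterns, and in general such averages detect polynomial phases of high degree. The key point is that all patterns arising here are controlled by $\|\cdot\|_{\mathsf u}$ (Lemma 11). This allows us to construct a limit of $P_n$. A duality argument then identifies the limiting estimate with the minimizer of (5).

As in [MN17], we need $\rho>0$. We prove nothing at $\rho=0$. In Corollary 4 the limit $n\to\infty$ is taken first, so it is not a statement about exact recovery.

### 1.3 Illustration

We take $G=\mathbb Z_n$ in three examples.

*Quadratic structure is invisible.* Let $n$ be prime and $x_{0,j}=f(j^2/n \bmod 1)$, with $f$ Riemann integrable. For fixed $k\ne0$ and large $n$, the Fourier coefficients of $e^{2\pi ikj^2/n}$ are Gauss sums of modulus $n^{-1/2}$. Approximating $g\circ f$ by trigonometric polynomials shows that $x_0$ is uniform. This explicit signal therefore has the same limiting error as an i.i.d. one.

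*Slowly varying statistics.* Draw the entries independently, with uniformly bounded laws $\nu_{j/n}$ that depend weakly continuously on $j/n\in\mathbb R/\mathbb Z$. By Hoeffding's inequality, almost every realization has the profile $K=\mathbb R/\mathbb Z$, $X_0\sim\nu_\Theta$.

*The profile matters even when the limit is deterministic.* Let $k$ divide $n$ and let $\sigma=0$. Take $x_0$ to be i.i.d. standard Gaussian on the multiples of $k$, and zero elsewhere. Its profile has $K=\mathbb Z_k$ and is conditionally symmetric.

The Fourier transform of $x_0$ is constant on classes of $k$ frequencies, and distinct classes carry independent Gaussians, up to conjugation. Apart from at most two classes, each is missed entirely with probability $(1-\delta)^k$. Hence the limiting squared error is at least $(1-\delta)^k/k$ for all $\lambda,\rho$.

An i.i.d. signal with the same limiting empirical distribution is uniform. If $k$ is large, Corollary 4 shows that its error can be made arbitrarily small. This is a version of the Dirac comb obstruction [DS89, CRT06].

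### 1.4 Related literature

For matrices with independent entries, the Gaussian analysis of [BM12] was followed by the universality results of [MN17, HS23]. For rotationally invariant matrices, exact errors were derived in [TH15, GAK20].

The closest work is that of Dudeja, Sen and Lu [DSL24], building on [DLS23]. For strongly convex penalties, i.i.d. signals and random column signs, they show that many structured matrices behave like rotationally invariant ones. Corollary 3 is therefore not new for symmetric i.i.d. signals. Related results for iterative algorithms appear in [WZF24, GJKP26].

The preprint [PC27] obtains the Gaussian threshold of basis pursuit for subsampled Fourier, Hadamard and cosine transforms. Its criterion applies to a fixed matrix, with the randomness in the signal. To our knowledge, neither a limit theorem for general deterministic signals nor the formula (5) was known.

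Several ingredients of the proof are borrowed. Tree expansions of polynomial iterations go back to [BLM15], and the centering in (11) is a conditional form of the divergence-free condition of [MP17, DLS23]. Cactus graphs are familiar from traffic probability [Mal20, GJKP26]. Profiles are a variant of Szegedy's limits of functions on groups [Sze18]. Lemma 11 says that certain linear systems have complexity at most one in the sense of Green and Tao [GT10]. Matching a primal and a dual relaxation is modeled on the convex Gaussian min-max theorem [Sto13, TOH15].

### 1.5 Outline

Section 2 derives Theorem 1 and Corollary 2 from a description of the limit of $P_n$, stated as Proposition 7. Section 3 proves that proposition, and Section 4 treats uniform signals. Section 5 contains the proofs of auxiliary lemmas. Section 6 lists the known facts that we use.

## 2 Proof of Theorem 1

### 2.1 Reductions

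We may write $w=\sigma A\xi$, with $\xi\sim\mathcal N(0,I_n)$ independent of the mask. With $b=x_0+\sigma\xi$, the estimate minimizes

$$\tfrac12\|P_n(x-b)\|_n^2+\operatorname{av}R(x). \tag{8}$$

For the cosine transform, extend vectors to $\mathbb Z_{2n}$ by $x_{-1-j}=x_j$. The $k$-th row is proportional to $\cos(\pi k(j+\frac12)/n)$, which lies in the span of $\chi_k$ and $\chi_{-k}$. Give these two frequencies the sampling indicator of that row, and give frequency $n$ an independent indicator. The resulting projection commutes with the reflection, and on even vectors it is the cosine projection. By uniqueness, the minimizer of (8) on $\mathbb Z_{2n}$ is the even extension of $\hat x$. So this is the cyclic case, with a reflected $\xi$.

Suppose instead that a fixed number of sets $\{\omega,-\omega\}$, or of cosine rows, is drawn uniformly, in a proportion tending to $\delta$. This mask is obtained from the independent one by adding or removing $o_P(n)$ uniformly chosen elements. Call its projection $\tilde P_n$ and its estimate $\tilde x$. Given $(P_n,b)$, each frequency is changed with probability $o_P(1)$. Strong convexity gives

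$$\rho\|\tilde x-\hat x\|_n\le\|(\tilde P_n-P_n)(\hat x-b)\|_n\to0$$

in probability. Our results therefore hold for this sampling as well.

The next two lemmas are proved in Section 5.

**Lemma 5.** *Every subsequence of $x_0(n)$ has a further subsequence with a profile.*

**Lemma 6.** *Let $x_0$ have profile $(\Theta,X_0)$ and put $Y=(X_0,W)$. For almost every noise sequence, reflected or not, $\|\xi\|_n\to1$, and (2)–(3) hold for all bounded Lipschitz $g$ on $\mathbb R^2$, with $(x_0,\xi)$ and $Y$ in place of $x_0$ and $X_0$.*

From now on we fix such a noise sequence, so that only the masks are random.

### 2.2 The limit of the sampling operator

Call a real random variable $F$ a *unit* if $\mathbb E[F^2\mid\Theta]=1$.

**Proposition 7.** *Every subsequence has a further subsequence along which the following holds for almost every realization of the masks. There is a probability space carrying $(\Theta,Y)$, with complex $L^2$ space $\mathcal H$, and a linear relation $x\rightsquigarrow F$ between sequences of vectors and elements of $\mathcal H$, with these properties.*

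1. *We have $x_0\rightsquigarrow X_0$ and $\xi\rightsquigarrow W$. If $x\rightsquigarrow F$ and $x'\rightsquigarrow F'$ are real, then $\varphi(x)\rightsquigarrow\varphi(F)$ for Lipschitz $\varphi$, and $\psi_{\rm av}(x,x')\to\mathbb E\psi(F,F')$ for pseudo-Lipschitz $\psi$. The relation is closed under limits, taken in $\limsup_n\|\cdot\|_n$ on the left and in $\mathcal H$ on the right.*

2. *There is an orthogonal projection $P$ on $\mathcal H$ such that $x\rightsquigarrow F$ implies $P_nx\rightsquigarrow PF$. It preserves real functions and agrees with $P_d$ on $L^2(\Theta)$.*

3. *There is an orthogonal decomposition $\mathcal H=L^2(\Theta)\oplus\mathcal G\oplus\mathcal N$. Both $\mathcal G$ and $\mathcal N$ contain a unit, and both are stable under conjugation and multiplication by $L^\infty(\Theta)$. Given $(\Theta,Y)$, every real element of $\mathcal G$ is a centered Gaussian whose variance depends only on $\Theta$.*

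4. *For every unit $\nu\in\mathcal N$, there is a linear isometry $J_\nu:\mathcal B\to\mathcal G\oplus\mathcal N$ that commutes with multiplication by $L^\infty(\Theta)$ and satisfies $J_\nu1=\nu$ and $J_\nu\Pi=PJ_\nu$.*

### 2.3 Identification of the minimizer

*Proof of Theorem 1.* It suffices to prove almost sure convergence along the subsequences of Proposition 7. Fix a realization of the masks as in that proposition.

**Step 1: the limit of $\hat x$.** The estimate is the fixed point of

$$x\mapsto\frac{\eta\big(x-P_n(x-b);\lambda\big)}{1+\rho}.$$

This map is a contraction with constant $1/(1+\rho)$. So is its analogue on the real part of $\mathcal H$, defined with $P$ and $B$. Iterating both from zero and using properties 1 and 2, we obtain $\hat x\rightsquigarrow X$, where

$$U:=P(X-B)\quad\text{satisfies}\quad -U\in\partial R(X)\ \text{ almost surely}. \tag{9}$$

Consequently $\psi_{\rm av}(\hat x,x_0)\to\mathbb E\psi(X,X_0)$, and the minimum of (8) tends to

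$$\mathcal L=\mathbb ER(X)+\tfrac12\|U\|^2.$$

**Step 2: two feasible points of (4).** By property 3, we can write

$$X-B=h+\alpha Z+s\nu,\qquad U=P_dh+\alpha'Z'+s'\nu'.$$

Here $h$ is a function of $\Theta$, the coefficients $\alpha,s,\alpha',s'$ are nonnegative functions of $\Theta$, and $Z,Z'\in\mathcal G$ and $\nu,\nu'\in\mathcal N$ are units. To obtain the units, divide each component by its conditional standard deviation, and use any fixed unit where that vanishes. Each of $Z,Z'$ is a standard Gaussian independent of $(\Theta,Y)$.

Put $M=J_\nu^*(X-B)$. Since $J_\nu s=s\nu$ and $J_\nu^*h=0$, we have $M=s+J_\nu^*(\alpha Z)$. The last term has conditional mean zero, because $\alpha Z$ is orthogonal to every $k(\Theta)\nu$. Its conditional second moment is at most $\alpha^2$, because $J_\nu^*$ is a contraction that commutes with indicators of events of $\Theta$. Also, $\Pi M=J_\nu^*(U-P_dh)$.

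The same reasoning applies to $M'=J_{\nu'}^*U$, and $PU=U$ gives $\Pi M'=M'$. In summary,

$$\begin{aligned}
\mathbb E[M\mid\Theta]&=s,&\operatorname{Var}(M\mid\Theta)&\le\alpha^2,&\|\Pi M\|&\le\|U-P_dh\|,\\
\mathbb E[M'\mid\Theta]&=s',&\operatorname{Var}(M'\mid\Theta)&\le\alpha'^2,&\|M'\|&\le\|U-P_dh\|.
\end{aligned}$$

**Step 3: upper bound.** Let $X^*=\mathbb E[X\mid\Theta,Y,Z]$. This is a competitor in (5), with the same $h$ and $\alpha$ as above, and with a remainder of conditional norm at most $s$. Hence $M$ is feasible for it in (4). Conditional Jensen and the strong convexity of $R$ give

$$\mathcal J_d(X^*)\le\mathcal L-\frac\rho2\|X-X^*\|^2. \tag{10}$$

**Step 4: lower bound.** Take any competitor $\tilde X$ in (5), with parameters $\tilde h,\tilde\alpha,\tilde s$, and any feasible $\tilde M$. Realize $\tilde X$ in $\mathcal H$ by using $-Z'$ as its Gaussian argument. The variable $\nu'$ is conditionally orthogonal to $1$ and to $Z'$. Conditional Cauchy–Schwarz, applied twice, gives

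$$\begin{aligned}
\langle U,\tilde X-B\rangle
&\le\langle P_dh,\tilde h\rangle+\mathbb E[s'\tilde s-\alpha'\tilde\alpha]\\
&\le\langle P_dh,P_d\tilde h\rangle+\operatorname{Re}\langle M',\tilde M\rangle .
\end{aligned}$$

Since $\langle M',\tilde M\rangle=\langle M',\Pi\tilde M\rangle$, the last line is at most

$$\tfrac12\|U\|^2+\tfrac12\|P_d\tilde h\|^2+\tfrac12\|\Pi\tilde M\|^2 .$$

On the other hand, (9) implies

$$\mathbb ER(\tilde X)\ge\mathbb ER(X)-\langle U,\tilde X-X\rangle=\mathbb ER(X)+\|U\|^2-\langle U,\tilde X-B\rangle.$$

Combining these bounds and minimizing over $\tilde M$, we get $\mathcal J_d(\tilde X)\ge\mathcal L$.

Together with (10), this shows that $X=X^*$, that $X$ minimizes $\mathcal J_d$, and that the minimum equals $\mathcal L$. Uniqueness follows from strong convexity. ∎

*Proof of Corollary 2.* By Lemma 5, it suffices to work along a subsequence on which $x_0$ has a profile. The hypothesis gives $x_0'$ the same profile, with the same frequencies $\gamma(n)$. Both errors then converge in probability to $\psi^*(d)$. ∎

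## 3 Proof of Proposition 7

### 3.1 Coefficients and Gaussian fields

A *simple function* is a finite sum $F=\sum_\gamma\chi_\gamma(\Theta)g_\gamma(Y)$ with $g_\gamma$ bounded and Lipschitz. Its associated vectors are $F_n=\sum_\gamma\chi_{\gamma(n)}g_\gamma(x_0,\xi)$.

A *representative* of $F\in L^\infty(\Theta,Y)$ is a uniformly bounded deterministic sequence $F_n$ such that

$$\inf_{F'\text{ simple}}\Big(\|F-F'\|+\limsup_n\|F_n-F'_n\|_n\Big)=0.$$

**Lemma 8.** *Representatives exist and are compatible with sums, products and conjugation. They satisfy $\operatorname{av}F_n\to\mathbb EF$. If $\mathbb E[F\mid\Theta]=0$, then $\|F_n\|_{\mathsf u}\to0$.*

The proof is in Section 5. Choose a countable algebra $\mathcal A\subset L^\infty(\Theta,Y)$ over $\mathbb Q(i)$ that contains the characters, is dense in $L^2(\Theta,Y)$, and is closed under conjugation, $\mathbb E[\cdot\mid\Theta]$ and $\mathbb E$. It is obtained by closing a countable dense set under these operations. Fix representatives of its elements, compatibly with conjugation.

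Put $\zeta_\omega=(d_\omega-\delta)/\sqrt{\delta(1-\delta)}$. For finite $S\subset\Gamma$, let $C_S$ be the Fourier multiplier with symbol

$$\pi_S(\omega)=\prod_{\gamma\in S}\zeta_{\omega+\gamma(n)}.$$

Its norm is bounded uniformly in $n$. We have $C_\emptyset=I$ and $\overline{C_Sx}=C_{-S}\bar x$.

We now define, generation by generation, a countable family of indeterminates $Z^a$, called *fields*, together with covariances $Q_{ab}\in\mathcal A$ that depend only on $\Theta$. Initially there are no fields.

A *polynomial* is a polynomial in the fields defined so far, with coefficients in $\mathcal A$. Let $\mathsf W$ be the $\mathcal A$-linear map from polynomials to $\mathcal A$ given by Wick's rule: a monomial is sent to the sum, over perfect matchings of its factors, of the products of their covariances. A polynomial $g$ is *centered* if

$$\mathbb E[\mathsf Wg\mid\Theta]=0,\qquad \mathbb E[\mathsf W\partial_ag\mid\Theta]=0\quad\text{for every field }a. \tag{11}$$

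The next generation consists of all new pairs $a=(S,g)$, with $S$ finite and nonempty and $g$ centered. For $a=(S,g)$ and $b=(S',g')$, set

$$Q_{ab}=\sum_{\gamma:\,S'+\gamma=-S}\mathbb E\big[\mathsf W(gg')\bar\chi_\gamma\big]\,\chi_\gamma . \tag{12}$$

The sum is finite and symmetric in $a,b$. Conjugation acts on polynomials by conjugating coefficients and replacing $a$ by $\bar a=(-S,\bar g)$. Inductively, $\overline{Q_{ab}}=Q_{\bar a\bar b}$, so conjugation preserves (11).

Each polynomial $F$ defines random vectors $F_n$. Replace its coefficients by representatives, and replace $Z^{(S,g)}$, recursively, by $C_Sg_n$.

**Proposition 9.** *For every polynomial $F$, and any choice of representatives of its coefficients,*

$$\operatorname{av}F_n\to\mathbb E\,\mathsf WF$$

*in mean square over the mask.*

### 3.2 Diagrams

Write $C_Sx(j)=\sum_uk_S(u)x(j-u)$, where $k_S(u)=n^{-1}\sum_\omega\pi_S(\omega)\chi_\omega(u)$.

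**Lemma 10.** *Let $(S_e)_{e\in I}$ be finitely many nonempty finite subsets of $\Gamma$. For large $n$, the joint cumulant of the variables $k_{S_e}(u_e)$ is a linear combination of boundedly many terms, with bounded coefficients, of the following two types:*

$$\text{tied:}\quad n^{1-|I|}\,\mathbb I\Big(\sum_{e\in I}\pm u_e=0\Big)\prod_{e\in I}\chi_{\omega_e}(u_e),\quad |I|\ge2;
\qquad
\text{free:}\quad n^{-|I|}\prod_{e\in I}\chi_{\omega_e}(u_e).$$

*For two sets $S,S'$, the tied terms with relation $u=u'$ sum to*

$$\frac1n\,\mathbb I(u=u')\sum_{\gamma:\,S'+\gamma=-S}\chi_{\gamma(n)}(u). \tag{13}$$

*Proof.* Expand by multilinearity. The cumulant of the variables $\pi_{S_e}(\omega_e)$ vanishes unless their dependency graph is connected. Thus, if $\omega$ is one of these frequencies, every other has the form $\omega_e=\pm\omega+\gamma_e(n)$, with $\gamma_e$ in a fixed finite set.

Consider the Fourier case. Exclude those $\omega$ for which $2\omega=\gamma(n)$ with $\gamma$ in a suitable larger finite set. Only $O(1)$ frequencies are excluded, since doubling has a kernel of size at most $2^\ell$.

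For the other $\omega$, the representation of each $\omega_e$ is unique, and the relevant variables $\zeta_{\omega+\gamma(n)}$ are i.i.d. The cumulant then depends only on the signs and the $\gamma_e$, and it is zero if $|I|=1$. Summing this constant over all $\omega$ gives a tied term. The correction for the excluded frequencies consists of $O(1)$ free terms.

In the Walsh–Hadamard case there are no signs, and no frequency needs to be excluded.

Finally, for $\omega$ not excluded, the covariance of $\pi_S(\omega)$ and $\pi_{S'}(-\omega+\gamma(n))$ is $\mathbb I(S'+\gamma=-S)$. This gives (13). ∎

A *diagram* is a finite rooted forest whose edges are partitioned into blocks, each declared free or tied. A tied block has at least two edges and carries a relation $\sum\pm u_e=0$.

A *configuration* assigns positions $j_v\in G$ to the vertices, so that the increments $u_e=j_{\rm parent}-j_{\rm child}$ obey these relations. Configurations are parametrized by $t\in G^D$, consisting of the root positions and all increments except one in each tied block. Then $j_v=L_v(t)$ for integer linear forms $L_v$. The following property drives the proof:

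$$\text{a coordinate of }t\text{ other than a root position enters at most two increments.} \tag{14}$$

Regard the forms over $\mathbb F=\mathbb Q$ in the Fourier case, and over $\mathbb F=\mathbb F_2$ in the Walsh–Hadamard case. Vertices with the same form make up a *class*. We denote the form of class $c$ by $L_c$.

**Lemma 11.** *For any diagram, any class $c_0$, and any functions $f_c:G\to\mathbb C$ bounded by one,*

$$\Big|\frac1{n^D}\sum_{t\in G^D}\prod_cf_c(L_c(t))\Big|\le C\|f_{c_0}\|_{\mathsf u},$$

*with $C$ independent of $n$ and of the functions.*

*Proof.* We first show that a nonempty set of distinct forms $L_c$, of rank $r$, has at most $2r-1$ elements.

Make these forms the rows of a matrix, and suppose they come from $k\ge1$ of the trees. The columns of the corresponding $k$ root positions are nonzero and have disjoint supports. Complete them to a basis of the column space, using $r-k$ further columns. Delete from the forest the edges whose increments involve those further coordinates.

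By (14), the $k$ trees break into at most $k+2(r-k)\le2r-1$ pieces. Two rows belonging to vertices in the same piece agree in all the basis columns, and hence are equal. This proves the claim.

Now list each form once, and $L_{c_0}$ twice. Every sublist has size at most twice its rank. By Theorem 13, the list splits into two linearly independent sublists, and each must contain one copy of $L_{c_0}$.

Hence there are $a_1,a_2\in\mathbb Z^D$ such that $r_i=L_{c_0}(a_i)$ is nonzero in $\mathbb F$, while every other form vanishes in $\mathbb F$ at $a_1$ or at $a_2$. Replace $t$ by $t+a_1v_1+a_2v_2$ and average over $v_1,v_2\in G$. For fixed $t$, this average has the form

$$\frac1{n^2}\sum_{v_1,v_2}f_{c_0}\big(L_{c_0}(t)+r_1v_1+r_2v_2\big)F_1(v_1)F_2(v_2),\qquad |F_i|\le1.$$

Its modulus is at most

$$\|f_{c_0}\|_{\mathsf u}\sum_\omega|\mathcal FF_1(-r_1\omega)|\,|\mathcal FF_2(-r_2\omega)|.$$

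Multiplication by $r_i$ on $\widehat G$ has a kernel of size at most $|r_i|^\ell$ in the Fourier case, and is the identity in the other case. Cauchy–Schwarz and Parseval therefore bound the sum by a constant. ∎

A *twin pair* is a tied block $\{e,e'\}$ with relation $u_e=u_{e'}$, whose parent vertices are in the same class and whose child vertices are leaves. A diagram is *reduced* if it has no twin pair.

**Lemma 12.** *A reduced diagram with at least one edge has a non-root vertex that is alone in its class and has at most one child.*

*Proof.* Take a tree of the diagram with at least one edge. Identify the vertices in each class, keeping all edges, and call the resulting connected multigraph $H$. It has no loops, since no increment vanishes identically.

The forms of two distinct vertices of $H$ differ in the coefficient of some non-root coordinate. By (14), this coefficient changes along at most two edges. So any two vertices of $H$ can be separated by deleting at most two edges. A 2-connected multigraph other than a cycle has two vertices joined by three edge-disjoint paths. Thus $H$ is a cactus: it consists of bridges and cycles, glued at vertices in a tree-like way.

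Choose a bridge or cycle that is outermost as seen from the root class, and call its vertex nearest the root the base. Its other vertices are non-root classes and have degree at most two in $H$. Orient edges from parent to child. The in-degree of a non-root class equals its number of elements. If one of the non-base vertices has in-degree one, we are done.

Otherwise every non-base vertex has in-degree two and out-degree zero. We then have a cycle whose edges all start at the base, so it has just two edges $e,e'$. Their child vertices are leaves, and $u_e=u_{e'}$ identically.

The linear relations among increments are spanned by the block relations, which have disjoint supports of size at least two. Hence $\{e,e'\}$ is a block with relation $u_e=u_{e'}$. It is a twin pair, a contradiction. ∎

### 3.3 Proof of Proposition 9

Write each polynomial with symmetric coefficients,

$$g=\sum_k\sum_{a_1,\dots,a_k}g_{a_1\cdots a_k}Z^{a_1}\cdots Z^{a_k}.$$

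Expanding recursively expresses $\operatorname{av}F_n$ as a finite sum over ordered rooted trees, whose edges are labeled by fields. The root carries $F$. An edge labeled $(S,g)$ contributes $k_S(u_e)$, and its child carries $g$. Each vertex contributes, at its position, the coefficient of its polynomial indexed by the labels of its outgoing edges.

In the same way, $|\operatorname{av}F_n|^2$ is a sum over forests of two trees, with roots carrying $F$ and $\bar F$.

Take the expectation using the moment–cumulant formula and Lemma 10. The powers of $n$ in that lemma exactly normalize the sums over configurations. We obtain a linear combination of boundedly many diagram averages, with bounded coefficients. A character of an increment factors into characters at its two endpoints. So each average is of the form in Lemma 11, up to a bounded factor.

Each vertex position is uniformly distributed on $G$. Changing a coefficient's representative therefore changes an average by $o(1)$.

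**Deleting twin pairs.** The two leaves of a twin pair form a class by themselves, and their common increment occurs nowhere else. Deleting the pair changes no other class. Different deletions commute, so repeated deletion leads to a unique reduced diagram, which we call the skeleton.

Suppose that the two leaves together contribute the function $f$, and that their parents have position $j$. By (13), summing out the pair gives

$$\sum_{\gamma:\,S'+\gamma=-S}\mathcal Ff(\gamma(n))\,\chi_{\gamma(n)}(j). \tag{15}$$

Now sum over all diagrams with a given labeled, ordered skeleton. Each of them is obtained exactly once by the following procedure. Insert extra children at the vertices of each class, match these children perfectly within that class, and repeat at each new pair.

A matched pair with labels $a=(S,g)$ and $b=(S',g')$, summed with all its descendants, contributes a representative of $Q_{ab}$. This follows by induction on generations. The matchings below the pair produce a representative of $\mathsf W(gg')$, and then (15) and Lemma 8 give (12).

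At a skeleton vertex with $k$ children, there are $\binom{k+i}{k}$ ways to interleave $i$ extra children. Summing over the extra labels therefore replaces its polynomial $g$ by $\partial_{a_1}\cdots\partial_{a_k}g/k!$, where $a_1,\dots,a_k$ are the labels retained in the skeleton.

Consequently, up to $o(1)$, the total is the average over configurations of the skeleton, with its own block weights, in which class $c$ carries a representative of

$$\mathsf W\Big[\prod_{v\in c}\frac1{k_v!}\,\partial_{a_1(v)}\cdots\partial_{a_{k_v}(v)}g_v\Big]. \tag{16}$$

**Evaluating skeletons.** If the skeleton has an edge, Lemma 12 supplies a class for which (16) is $\mathsf Wg$ or $\mathsf W\partial_ag$, with $g$ centered. By (11) and Lemma 8, its representative tends to zero in $\|\cdot\|_{\mathsf u}$. Multiplication by characters preserves this norm. By Lemma 11, the contribution of the skeleton tends to zero.

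Only the skeleton without edges remains. In it, different roots lie in different classes. Its contribution tends to $\mathbb E\mathsf WF$ for one tree, and to $|\mathbb E\mathsf WF|^2$ for two. These limits of the first two moments prove the proposition. ∎

### 3.4 Construction of the limit space

Apply Proposition 9 to $|k\sum_ac_aZ^a|^2$, with $k\in\mathcal A$ and $c_a\in\mathbb Q(i)$. It shows that $(Q_{a\bar b}(\Theta))$ is positive semidefinite almost surely. We can therefore realize the fields as random variables that, given $(\Theta,Y)$, are jointly centered Gaussian, with

$$\overline{Z^a}=Z^{\bar a},\qquad \mathbb E[Z^aZ^b\mid\Theta,Y]=Q_{ab}(\Theta).$$

Then $\mathsf W=\mathbb E[\cdot\mid\Theta,Y]$. Let $\mathcal H$ be the $L^2$ space of $(\Theta,Y)$ and all the fields. Each $Q_{ab}$ is bounded, so polynomials are dense in $\mathcal H$ by Fact 14.

There are countably many monomials in the chosen representatives and the fields. Pass to a subsequence along which all their averages converge almost surely. Fix a realization for which this holds and $d_{\gamma(n)}\to d_\gamma$ for every $\gamma$. Define

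$$x\rightsquigarrow F\quad\Longleftrightarrow\quad\inf_{F'\text{ polynomial}}\Big(\|F-F'\|+\limsup_n\|x-F'_n\|_n\Big)=0.$$

This relation is linear, preserves inner products in the limit, and is closed under limits.

**Property 1.** By Fact 14, the joint empirical law of finitely many coefficients and fields converges against every continuous function of polynomial growth. In particular, for polynomials $F,F'$ with $F$ real, and Lipschitz $\varphi$,

$$\|\varphi(F_n)-F'_n\|_n\to\|\varphi(F)-F'\|.$$

Density gives $\varphi(F_n)\rightsquigarrow\varphi(F)$. The assertions about $\varphi$ and $\psi$ extend from polynomials by $L^2$ continuity.

Truncations of $x_0$ and $\xi$ represent the truncations of $X_0$ and $W$. Convergence of second moments removes the truncation.

**Property 3.** Let $\mathcal G$ be the closed span of the variables $\chi_\gamma Z^a$, and let $\mathcal N$ be the closure of the centered polynomials. For centered $g$, Gaussian integration by parts gives

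$$\mathbb E[gZ^a\mid\Theta]=\sum_bQ_{ab}\,\mathbb E[\partial_bg\mid\Theta]=0.$$

Thus $L^2(\Theta)$, $\mathcal G$ and $\mathcal N$ are mutually orthogonal. They span $\mathcal H$, because for every polynomial $F$, the polynomial

$$F-\mathbb E[F\mid\Theta]-\sum_a\mathbb E[\partial_aF\mid\Theta]Z^a$$

is centered. Each space is stable under conjugation and multiplication by characters, and hence under multiplication by $L^\infty(\Theta)$. The conditional Gaussian property passes to $L^2$ limits.

The variable $W$ is orthogonal to the first two spaces, so it is a unit in $\mathcal N$. A unit in $\mathcal G$ is exhibited below.

**Property 2.** For centered $g$ and $S\ne\emptyset$, we have $C_Sg_n\rightsquigarrow Z^{(S,g)}$. Since the multipliers are uniformly bounded, $g\mapsto Z^{(S,g)}$ extends to a bounded linear map $\mathcal N\to\mathcal G$. We denote it again by $C_S$.

The space $\mathcal H$ is spanned by the $\chi_\gamma$ and the $\chi_\gamma C_Sg$, where now $S$ may be empty. On the first family, $P_n\chi_{\gamma(n)}=d_\gamma\chi_{\gamma(n)}$ for large $n$.

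On the second family, applying $P_n$ to $\chi_{\gamma(n)}C_Sg_n$ multiplies the symbol $\pi_S(\omega)$ by $d_{\omega+\gamma(n)}$. Every function of a Bernoulli variable is affine. Hence, for all $\omega$,

$$d_{\omega+\gamma(n)}\pi_S(\omega)=c_1\pi_{S\setminus\{\gamma\}}(\omega)+c_2\pi_{S\cup\{\gamma\}}(\omega), \tag{17}$$

where $c_1,c_2$ depend only on $\delta$ and on whether $\gamma\in S$. So $P_n$ has a limit on both families, with

$$P(\chi_\gamma C_Sg)=\chi_\gamma\big(c_1C_{S\setminus\{\gamma\}}g+c_2C_{S\cup\{\gamma\}}g\big). \tag{18}$$

The $P_n$ are real orthogonal projections, and inner products converge. Therefore $P$ is well defined and extends to an orthogonal projection with property 2. By continuity, (18) holds for all $g\in\mathcal N$.

**Property 4.** By (12) and continuity, for $g\in\mathcal N$ and nonempty $S,S'$,

$$\mathbb E\big[C_Sg\,\overline{C_{S'}g}\mid\Theta\big]=\sum_{\gamma:\,S+\gamma=S'}\mathbb E[|g|^2\bar\chi_\gamma]\,\chi_\gamma.$$

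If $g=\nu$ is a unit, only $\gamma=0$ can contribute, and the right side is $\mathbb I(S=S')$. Thus the variables $C_S\nu$, including $C_\emptyset\nu=\nu$, are conditionally orthonormal. In particular, $C_{\{0\}}W$ is a unit in $\mathcal G$.

Let $\zeta'_\gamma$ be the standardized $d'_\gamma$. The functions $\chi_\gamma\prod_{\gamma'\in S}\zeta'_{\gamma'}$ form an orthonormal basis of $\mathcal B$. Define

$$J_\nu\Big(\chi_\gamma\prod_{\gamma'\in S}\zeta'_{\gamma'}\Big)=\chi_\gamma C_S\nu.$$

This is an isometry into $\mathcal G\oplus\mathcal N$. It sends $1$ to $\nu$, and it commutes with characters, hence with $L^\infty(\Theta)$.

The projection $\Pi$ multiplies the displayed basis vector by $d'_\gamma$. Expanding that product gives the same constants as in (17). By (18), $J_\nu\Pi=PJ_\nu$. This completes the proof of Proposition 7. ∎

## 4 The Uniform Case

*Proof of Corollary 3.* If $\Gamma=\{0\}$, then $M$ takes two values $M_0,M_1$, and $\|\Pi M\|^2=\delta|M_1|^2$. For $\alpha\ge0$, the variance constraint says exactly that $|M_1-\mathbb EM|\le\alpha\sqrt{(1-\delta)/\delta}$. Hence

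$$\mathcal J_d(X)=\mathbb ER(X)+\frac{d_0}2h^2+\frac12t_+^2,\qquad t=\sqrt\delta\,s-\sqrt{1-\delta}\,\alpha. \tag{19}$$

We may minimize this expression without the restriction $\alpha\ge0$. Indeed, replacing $Z$ by $-Z$ makes a negative $\alpha$ positive without increasing the value.

At the minimizer, $t>0$. Otherwise the last term has zero derivative, so $X$ minimizes the first two terms and is constant. But then $\alpha=0$ and $t=\sqrt{\delta\operatorname{Var}B}>0$.

It follows that $s>0$, and the optimality condition is

$$0\in\partial R(X)+d_0h+t\big(\sqrt\delta\,N/s-\sqrt{1-\delta}\,Z\big).$$

Set

$$\beta=\frac s{t\sqrt\delta},\qquad\tau=\alpha+s\sqrt{\frac{1-\delta}\delta},\qquad\mu=(1-\beta d_0)h. \tag{20}$$

Since $N=X-B-h-\alpha Z$, the condition becomes $B+\mu+\tau Z\in X+\beta\partial R(X)$. This is (6). Gaussian integration by parts gives $\alpha=p\tau$, and so

$$s=\tau(1-p)\sqrt{\frac\delta{1-\delta}},\qquad t=\frac{\tau(\delta-p)}{\sqrt{1-\delta}}. \tag{21}$$

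Now (7) follows from (20), (21) and $\operatorname{Var}(X-B)=s^2+\alpha^2$.

Conversely, a solution of (6)–(7) has $\alpha=p\tau$ and $p<\delta$. It satisfies (21) and (20), and hence the optimality condition. It therefore yields the unique minimizer, from which (20) recovers its parameters. ∎

*Proof of Corollary 4.* Let $X$ be the minimizer and $H=X-X_0$. By symmetry $h=0$, so $\|H\|^2=s^2+\alpha^2$.

Suppose first that $\delta>\delta_{\rm DT}(\epsilon)$. Comparing with the competitor $X_0$ in (19) gives

$$t^2\le2\mathbb ER(X_0),\qquad\mathbb E|X|-\mathbb E|X_0|\le\frac\rho{2\lambda}\mathbb EX_0^2.$$

Let $\kappa$ attain $\delta_{\rm DT}(\epsilon)$, and let $V$ be the point of $\kappa\,\partial|X_0|$ nearest to $Z$. Then $\|Z-V\|^2=\delta_{\rm DT}(\epsilon)$, and

$$\alpha=\langle H,Z-V\rangle+\langle H,V\rangle\le\sqrt{\delta_{\rm DT}(\epsilon)}\,\|H\|+\frac{\kappa\rho}{2\lambda}\mathbb EX_0^2.$$

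The triangle inequality in $\mathbb R^2$, applied to $\sqrt\delta\,(\alpha,s)=(\sqrt\delta\,\alpha,\sqrt{1-\delta}\,\alpha+t)$, gives $\sqrt\delta\,\|H\|\le\alpha+t$. Therefore

$$\big(\sqrt\delta-\sqrt{\delta_{\rm DT}(\epsilon)}\big)\|H\|\le\sqrt{2\mathbb ER(X_0)}+\frac{\kappa\rho}{2\lambda}\mathbb EX_0^2.$$

The right side tends to zero if $\rho=\lambda^2$ and $\lambda\to0$.

Conversely, suppose that $\|H\|\to0$ along a sequence of parameters. Put

$$V=\frac{1-\delta}{1-p}\Big(Z-\frac H\tau\Big).$$

By (21), $\mathbb EVZ=\mathbb EV^2=1-\delta$, so $\|Z-V\|^2=\delta$. By (6), $V\in\kappa\,\partial|X|+\kappa'X$ for some constants $\kappa,\kappa'\ge0$. These constants stay bounded, because $V$ is bounded in $L^2$ and $X\to X_0\ne0$ in $L^2$.

Pass to a subsequence on which the constants converge and $V$ converges weakly. The limit $V_\infty$ equals $\kappa\operatorname{sign}X_0+\kappa'X_0$ on $\{X_0\ne0\}$, and lies in $[-\kappa,\kappa]$ elsewhere. Hence

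$$\delta\ge\|Z-V_\infty\|^2\ge\epsilon(1+\kappa^2)+(1-\epsilon)\mathbb E\eta(Z;\kappa)^2\ge\delta_{\rm DT}(\epsilon).$$

This is impossible if $\delta<\delta_{\rm DT}(\epsilon)$. ∎

## 5 Proof of Auxiliary Lemmas

### 5.1 Proof of Lemma 5

Let $g_1,g_2,\dots$ be compactly supported Lipschitz functions that are dense in $C_0(\mathbb R)$. Let $\omega_{ik}(n)$ be the frequency of the $k$-th largest Fourier coefficient of $g_i(x_0)$ in modulus, defined arbitrarily for $k>n$.

By diagonal extraction, we may assume that every integer combination of these sequences is eventually zero or eventually nonzero. Let $\Gamma$ be the group of such combinations, modulo those that are eventually zero. Choose a sequence $\gamma(n)$ for each element.

By Parseval, all but the $k$ largest coefficients of $g_i(x_0)$ have modulus at most $\|g_i\|_\infty/\sqrt k$. This gives (3) for each $g_i$. Tightness of the empirical distributions extends it to all bounded Lipschitz functions.

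Pass to a further subsequence on which the joint empirical law of $\big((\chi_{\gamma(n)}(j))_{\gamma\in\Gamma},x_{0,j}\big)$ converges. The first component of the limit is almost surely a homomorphism from $\Gamma$ to the unit circle, that is, an element $\Theta$ of $K$. Every nontrivial character of $\Theta$ has mean zero, so $\Theta$ is Haar distributed. Weak convergence gives (2). ∎

### 5.2 Proof of Lemma 6

For bounded Lipschitz $g$, put $g_1(x)=\mathbb Eg(x,W)$. Hoeffding's inequality, a union bound over frequencies, and Borel–Cantelli give

$$\|g(x_0,\xi)-g_1(x_0)\|_{\mathsf u}\to0$$

almost surely. For reflected noise, treat the two halves separately.

Now apply (2)–(3) to $g_1$. A countable dense family and tightness give the conclusion simultaneously for all $g$. Chi-square concentration gives $\|\xi\|_n\to1$. ∎

### 5.3 Proof of Lemma 8

Simple functions form an algebra that is dense in $L^2(\Theta,Y)$. On them, the passage to vectors respects sums, products and conjugation for large $n$, and averages converge by Lemma 6. In particular, their empirical laws converge.

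Given bounded $F$, take simple $F^k\to F$ in $L^2$. Let $k=k(n)$ tend to infinity slowly, and project the values of $F^{k(n)}_n$ onto the disc of radius $\|F\|_\infty$. The change caused by this projection tends to zero in $\|\cdot\|_n$, so we obtain a representative.

The statements about sums, conjugates and averages follow by approximation. For a product, first approximate one factor by a simple function, and then approximate the other.

For simple $F'$, Lemma 6 gives

$$\limsup_n\|F_n'\|_{\mathsf u}\le\sup_\gamma|\mathbb E[F'\bar\chi_\gamma]|\le\|\mathbb E[F'\mid\Theta]\|.$$

If $\mathbb E[F\mid\Theta]=0$, the right side is at most $\|F-F'\|$. Since $\|\cdot\|_{\mathsf u}\le\|\cdot\|_n$, the last assertion follows. ∎

## 6 Useful Facts

**Theorem 13** (Rado–Horn [Hor55, Rad62]). *A finite list of vectors over a field can be partitioned into two linearly independent sublists if and only if every sublist has size at most twice its rank.*

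**Fact 14** (method of moments). *Let $\nu$ be a probability measure on $\mathbb R^k$ with $\int e^{c|x|}\,d\nu<\infty$ for some $c>0$. Then polynomials are dense in $L^2(\nu)$. If all moments of probability measures $\nu_n$ converge to those of $\nu$, then $\int f\,d\nu_n\to\int f\,d\nu$ for every continuous $f$ of polynomial growth.*
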